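\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\werr}{\mathit{werr}}
\newcommand{\wacc}{\mathit{wacc}}

\begin{document}

\title{A Short Convergence Proof for Online Cost-Sensitive Bagging and Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{%
\begin{abstract}
Wang and Pineau introduced online versions of UnderOverBagging, AdaC2, CSB2 and RUSBoost, and their main result is that each converges to the batch algorithm it imitates. This paper gives a short, self-contained proof. When all resampling is driven by Poisson processes, online and batch boosting compute the same averages, one with current parameter values and the other with final ones. A single elementary law of large numbers then handles both modes of every boosting algorithm, with categorical or Gaussian naive Bayes learners. The bagging theorem takes one paragraph. The original statements leave the data model and the exclusion of degenerate cases implicit. We state these conventions and show by examples that they cannot be omitted.
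\end{abstract}}

\maketitle
\IEEEdisplaynotcompsoctitleabstractindextext

\section{Introduction}

\IEEEPARstart{S}{eizures} in a clinical recording and intrusions in a computer network are rare events that are expensive to miss. Cost-sensitive bagging and boosting address such problems by resampling or reweighting the training set in favor of the rare class. Both operations presuppose that the whole training set is at hand.

For data that arrive as a stream, Wang and Pineau \cite{wp} constructed one-pass versions of these ensembles. Their justification is a consistency result in three parts, covering UnderOverBagging, then AdaC2 and CSB2, and then three variants of RUSBoost. The difficulty lies in boosting. An online weight is computed from unfinished learners and is never corrected. It also depends on all earlier examples and random draws, so the sums to be controlled are neither independent nor identically distributed.

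This paper shows that the dependence never has to be analyzed. Its contributions are the following.
\begin{enumerate}
\item[1.] Online and batch boosting are written exactly as one triangular system of averages, with the resampling included.
\item[2.] One lemma, applied to successive rows of this system, proves convergence for all five boosting algorithms. The online convergence is almost sure.
\item[3.] The bagging theorem is proved with no restriction on the relative growth of the two class sizes and the ensemble size.
\end{enumerate}

Section 2 discusses earlier work, and Section 3 defines the algorithms. Section 4 puts the two modes in a common form. The three theorems are stated and proved in Section 5. Section 6 examines their hypotheses, and Section 7 concludes.

\section{Related Work}

The batch algorithms come from \cite{uob}, \cite{adac2}, \cite{csb2}, \cite{rus}. Their online versions build on Oza and Russell \cite{or}, who replaced bootstrap counts by Poisson counts. Oza \cite{thesis}, \cite{oza05} gave the cost-insensitive convergence theorems, for proportional learners in bagging and naive Bayes learners in boosting. Wang and Pineau describe their proofs as generalizations of his and defer them to a supplement, which we have not seen. Our comparison rests on their adaptation of the method to transfer boosting \cite{wp15}. There, separate lemmas compare the online and batch weight vectors, then the learners trained from them, and then the errors of those learners. We retain Oza's induction over rounds, and his use of the fact that Poisson counts are multinomial given their total. We do not compare weight vectors or approximate a binomial law by a Poisson law, and one lemma replaces the chain.

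Other work changes the algorithm or the goal. Lee and Clyde \cite{lc} make online bagging exact by using the Bayesian bootstrap, and Pelossof et al.\ \cite{ocb} track the AdaBoost votes of preselected learners. The algorithms of \cite{cll}, \cite{bkl} come with mistake bounds instead of a batch limit.

Our tools are classical. Embedding draws with replacement in Poisson processes is a standard device \cite{holst}, \cite{kingman}, as is running boosting on the population \cite{breiman}. Lemma~\ref{lem:lln} combines the plug-in law of large numbers of \cite{tauchen}, \cite[Lemma 4.3]{nm} with the argument of Maker's ergodic theorem \cite{maker}, and we prove it in full. The contribution is the reduction of the ensemble theorems to this lemma.

\section{Technical Background}

The data are $z_n=(x_n,y_n)$, $n\le N$, with labels $y_n=\pm1$. Superscripts $+$ and $-$ refer to classes, so the class sizes are $N^+$ and $N^-$. An ensemble $H$ has base learners $h_1,\dots,h_M$, and $I(\cdot)$ denotes an indicator. Sample sizes are rounded in any fixed way. Where a formula is undefined, for example before both classes have appeared, a fixed default label or finite nonnegative value is used.

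\subsection{Cost-sensitive bagging}

Let $C>0$ be the sampling parameter and put $a=m/M$. Batch UnderOverBagging trains $h_m$ on $aCN^+$ positive and $aN^-$ negative examples, drawn uniformly with replacement. The online algorithm presents each positive example $Poisson(aC)$ times and each negative example $Poisson(a)$ times. Both take a majority vote.

\subsection{Cost-sensitive boosting}

Each example carries a weight $\lambda$, equal to $1$ in the first round. For classes $c,c'$, round $m$ uses the averages $p^c$ of $I(y=c)$, $d^c$ of $\lambda I(y=c)$, and $q^{cc'}$ of $\lambda I(y=c,h_m(x)=c')$. Let $|q|$ be the sum of the four entries of $q$, and let $C_+=C_P$ and $C_-=C_N$ be positive costs. Define
\begin{gather*}
\epsilon=\frac{q^{+-}+q^{-+}}{|q|},\qquad
\werr=\frac{C_+q^{+-}+C_-q^{-+}}{|q|},\\
\wacc=\frac{C_+q^{++}+C_-q^{--}}{|q|}.
\end{gather*}
Table~\ref{tab:update} gives the factor $u=u(q,y,h_m(x))$ by which $\lambda$ is multiplied for the next round, and the vote $\alpha_m$ of $h_m$. The output $H$ is the sign of the score $F=\sum_m\alpha_mh_m$.\footnote{We follow the formulas derived in \cite[Sec.~4.2]{wp}. The CSB2 listings there contain misprints: the batch vote has its ratio inverted, and the online listing drops a factor $\lambda$ and once has $C_P$ for $C_N$. The RUSBoost class counters are taken to count each example once. A common factor $\frac12$ in the votes does not affect $H$.}

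\begin{table}[t]
\caption{Weight Factors and Votes}
\label{tab:update}
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lccc}
\hline
Algorithm & $u$ if correct & $u$ if wrong & $\alpha$\\
\hline
AdaC2 & $\frac{C_y}{2\wacc}$ & $\frac{C_y}{2\werr}$ & $\log\frac{\wacc}{\werr}$\\
CSB2 & $\frac{\epsilon}{(1-\epsilon)(\epsilon+\werr)}$ & $\frac{C_y}{\epsilon+\werr}$ & $\log\frac{1-\epsilon}{\epsilon}$\\
RUSBoost & $\frac1{2(1-\epsilon)}$ & $\frac1{2\epsilon}$ & $\log\frac{1-\epsilon}{\epsilon}$\\
\hline
\end{tabular}
\end{table}

\begin{table}[t]
\caption{Online Sampling Rates, with $\rho=Cp^+/p^-$}
\label{tab:rates}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Algorithm & $r^+$ & $r^-$\\
\hline
AdaC2, CSB2 & $1$ & $1$\\
RUSBoost1 & $(C+1)p^+/(d^++\rho d^-)$ & $\rho r^+$\\
RUSBoost2 & $p^+/d^+$ & $Cp^+/d^-$\\
RUSBoost3 & $1$ & $1/C$\\
\hline
\end{tabular}
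\end{table}

In \emph{batch mode} the averages run over all the data. Each row of Table~\ref{tab:update} then preserves the total weight, so $d^++d^-=1$. The training set is drawn with replacement, with probabilities proportional to $\lambda$.
\begin{itemize}
\item AdaC2 and CSB2 make $N$ draws.
\item RUSBoost1 retains the positive examples and a uniformly random set of $\min(CN^+,N^-)$ negative ones. It makes $(C+1)N^+$ draws from these.
\item RUSBoost2 makes $N^+$ draws from the positive class and $CN^+$ from the negative class.
\item RUSBoost3 makes $N$ draws and keeps only a random fraction $1/C$ of the negative ones.
\end{itemize}

In \emph{online mode} each example passes through all $M$ rounds before the next one arrives. In round $m$ it is presented $Poisson(r^y\lambda)$ times, with $r$ from Table~\ref{tab:rates}, and is then classified. The averages are running averages that include the current example. Their earlier terms are never revised.

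\subsection{Naive Bayes}

Each feature $x(j)$ is either categorical, with finitely many values, or modeled as Gaussian. Let the vector $\phi(z)$ list, for each class $c$, the indicator $I(y=c)$ and its products with the following functions: the indicator of each value of each categorical feature, and $x(j)$ and $x(j)^2$ for each Gaussian feature.

If $z_n$ is presented $k_n$ times, the fitted priors $\pi^c$ and marginals $f_j^c$ are functions of $s=\frac1N\sum_nk_n\phi(z_n)$. The prediction $h(s,x)$ is the sign of
\[
g(s,x)=\pi^+\prod_jf_j^+(x(j))-\pi^-\prod_jf_j^-(x(j)),
\]
with ties broken in a fixed way. The function $g(\cdot,x)$ is continuous wherever the fitted class masses and variances are positive.\footnote{With Laplace smoothing or unbiased variance estimates, $g$ is a function of $(s,1/N)$, continuous at $(s,0)$. Appending $1/N$ to $s$ leaves the proof unchanged.}

\section{Methods}

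We now run both modes on the same random numbers. This uses the following standard consequence of the superposition and coloring theorems \cite{kingman}.

\begin{lemma}\label{lem:clock}
Let $\Pi_1,\dots,\Pi_N$ be independent unit-rate Poisson processes, and let $w_n\ge0$ be weights, not all zero. Draw example $n$ whenever $t\mapsto\Pi_n(tw_n)$ jumps. The successive draws are i.i.d., with probabilities proportional to $w_n$, and are independent of the times at which they occur.
\end{lemma}

\subsection{A Common Form for Resampling}

In each boosting round, give example $n$ a fresh unit-rate Poisson process $\Pi_n$ and a fresh uniform mark $U_n\in[0,1]$, all independent. Let $\lambda_n$ be its weight in that round. In both modes, its number of presentations can be realized as
\begin{equation}\label{eq:k}
k_n=I(U_n\le v^{y_n})\,\Pi_n(t^{y_n}\lambda_n).
\end{equation}
Online, take $v^\pm=1$ and let $t^\pm$ be the current rates $r^\pm$. Neither these rates nor $\lambda_n$ depends on $\Pi_n$, so $k_n$ has the required conditional law.

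In batch mode take $v^\pm=1$, except that in RUSBoost1 the threshold $v^-$ is set to retain the required number of negative examples. Let $t^\pm$ be the times at which the prescribed numbers of draws are reached. Thus $t^+=t^-$ for AdaC2, CSB2 and RUSBoost1, while RUSBoost2 stops each class separately. For RUSBoost3, $t^+$ is the time of the $N$th draw overall, and $t^-$ keeps the earliest fraction $1/C$ of the negative draws made by then. Those draws are i.i.d.\ given the class pattern, so this is equivalent to keeping a random fraction. By Lemma~\ref{lem:clock}, each batch sample has exactly the required law.

\subsection{A Common Form for Boosting}

Let $\theta=(s_l,q_l)_{l<m}$ collect the statistics of the rounds before $m$, and put
\[
\Lambda(\theta,z)=\prod_{l<m}u\bigl(q_l,y,h(s_l,x)\bigr).
\]
With $\lambda_n=\Lambda(\theta,z_n)$, round $m$ computes
\begin{align}
d_m^c&=\frac1N\sum_{n\le N}\lambda_nI(y_n=c),\label{eq:d}\\
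s_m&=\frac1N\sum_{n\le N}I(U_n\le v^{y_n})\,\Pi_n(t^{y_n}\lambda_n)\,\phi(z_n),\label{eq:s}\\
q_m^{cc'}&=\frac1N\sum_{n\le N}\lambda_nI\bigl(y_n=c,\ h(s_m,x_n)=c'\bigr).\label{eq:q}
\end{align}
These equations hold in both modes. \emph{Online, the parameters $\theta,v,t,s_m$ in the $n$th summand take their values at time $n$. In batch mode they take their values for the full sample of size $N$.}

When the examples have a common distribution, the \emph{population run} is defined by the same recursion, with expectations in place of averages and $r^y\lambda$ in place of \eqref{eq:k}. Its quantities are nonrandom and are marked with a bar. For instance, $\bar s_m=\E[\bar r^y\Lambda(\bar\theta,z)\phi(z)]$. As in batch mode, $\bar d^++\bar d^-=1$.

\section{Theoretical Analysis}

We first give precise meanings to the terms used in \cite{wp}, then state the three theorems and prove them.

A learner is \emph{proportional} if its output, in either mode, is the same function of the relative frequencies of the examples presented. For bagging, the class sizes are regarded as nonrandom, while the examples may be fixed or random. Let $L_K$ be the classifier learned from $K^+$ positive and $K^-$ negative uniform draws with replacement. The learner \emph{converges in probability} to a classifier $\bar h$ if, for every $x$ and $a\in(0,1]$,
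\begin{equation}\label{eq:hyp}
e(K):=\PP\bigl(L_K(x)\ne\bar h(x)\bigr)\to0
\end{equation}
as $N^\pm\to\infty$, $K^+/(CN^+)\to a$ and $K^-/N^-\to a$. This condition concerns only ordinary bootstrap samples.

For boosting, $M$ is fixed and the setting is as follows.
\begin{itemize}
\item[(A1)] The examples are i.i.d., both classes have positive probability, and each Gaussian feature has finite positive variance in each class.
\item[(A2)] The population run is nondegenerate: for $m\le M$, we have $0<\bar\epsilon_m<1$, and $g(\bar s_m,x)\ne0$ for almost every $x$.
\end{itemize}
RUSBoost1 and RUSBoost3 only remove examples, so their parameters satisfy $\bar\rho\le1$ and $C\ge1$, respectively. Conditions (A1) and (A2) are not written out in \cite{wp}. Section 6 shows that the statements are false if either is simply omitted.

An online boosting algorithm \emph{converges to its batch counterpart} if, in both modes, $s_m$, $q_m$ and $\alpha_m$ tend in probability to their population values for all $m\le M$, and so do $h_m(x)$ and $F(x)$ for almost every $x$. The two outputs $H(x)$ then agree with probability tending to one at almost every $x$ with $\bar F(x)\ne0$.

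\begin{theorem}\label{thm:bag}
Let the base learner be proportional and converge in probability to $\bar h$. Let $N^+,N^-,M\to\infty$ at any relative rates. Then $\PP(H(x)\ne\bar h(x))\to0$ at every $x$, for both online and batch UnderOverBagging.
\end{theorem}

\begin{theorem}\label{thm:ada}
Under (A1) and (A2), with naive Bayes base learners, online AdaC2 and online CSB2 converge to their batch counterparts as $N\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:rus}
Under the same conditions, online RUSBoost1, RUSBoost2 and RUSBoost3 converge to their batch counterparts.
\end{theorem}

\subsection{Cost-Sensitive Bagging}

\begin{proof}[Proof of Theorem~\ref{thm:bag}]
Fix $x$ and $a\in(0,1]$. Let $m=\lceil aM\rceil$, and let $K$ be the class totals presented to $h_m$. Given $K$, the classifier $h_m$ has the law of $L_K$. This holds by definition in batch mode, and online by proportionality and Lemma~\ref{lem:clock} applied to each class. The totals are $\frac mMCN^+$ and $\frac mMN^-$ in batch mode, and are Poisson with these diverging means online. Hence $K^+/(CN^+)$ and $K^-/N^-$ tend to $a$ in probability, and \eqref{eq:hyp} gives $\PP(h_m(x)\ne\bar h(x))=\E\,e(K)\to0$. The majority can differ from $\bar h(x)$ only if at least half of the votes do. By Markov's inequality and bounded convergence,
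\begin{align*}
\PP\bigl(H(x)\ne\bar h(x)\bigr)
&\le\frac2M\sum_{m\le M}\PP\bigl(h_m(x)\ne\bar h(x)\bigr)\\
&=2\int_0^1\PP\bigl(h_{\lceil aM\rceil}(x)\ne\bar h(x)\bigr)\,da\to0
\end{align*}
in both modes.
\end{proof}

\subsection{Cost-Sensitive Boosting}

The next lemma says that current and final parameter values give the same limit.

\begin{lemma}\label{lem:lln}
Let $\omega,\omega_1,\omega_2,\dots$ be i.i.d.\ in a Polish space, and let $f(\theta,\omega)$ be a Borel function with $\theta$ and $f$ finite-dimensional. Suppose that $f(\cdot,\omega)$ is almost surely continuous at $\bar\theta$, and is bounded on a fixed neighborhood of $\bar\theta$ by an integrable function of $\omega$. Then with probability one, for every sequence $\theta^{(n)}\to\bar\theta$, both
\[
\frac1N\sum_{n\le N}f(\theta^{(n)},\omega_n)
\quad\text{and}\quad
\frac1N\sum_{n\le N}f(\theta^{(N)},\omega_n)
\]
tend to $\E f(\bar\theta,\omega)$.
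\end{lemma}

\begin{proof}
Let $\Delta_j(\omega)$ be the supremum of $|f(\theta,\omega)-f(\bar\theta,\omega)|$ over $|\theta-\bar\theta|<1/j$.\footnote{Such a supremum of a Borel function is measurable for the completed law of $\omega$.} By dominated convergence, $\E\Delta_j\to0$. Work on the event that the strong law holds for $f(\bar\theta,\cdot)$ and for all integrable $\Delta_j$. Only finitely many $\theta^{(n)}$ are at distance $1/j$ or more from $\bar\theta$. So each of the two averages differs from $\frac1N\sum_nf(\bar\theta,\omega_n)$ by at most $\frac1N\sum_n\Delta_j(\omega_n)+o(1)$. Let $N\to\infty$, and then $j\to\infty$.
\end{proof}

The event was chosen before the sequence. The parameters may therefore depend on the data and the random draws in any way.

\begin{proof}[Proof of Theorems~\ref{thm:ada} and~\ref{thm:rus}]
Let $\omega_n$ consist of $z_n$ and its $M$ processes and marks. We use the same $\omega_n$ for every $N$, and all limits below are almost sure. The strong law gives $p\to\bar p$. Fix a mode and a round $m$, and assume inductively that $\theta\to\bar\theta$. For $m=1$ this assumption is empty.

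By (A2) and Table~\ref{tab:update}, $\Lambda(\theta,z)$ lies between two positive constants for $\theta$ near $\bar\theta$, and the same is true in earlier rounds. By (A1), the population class weights, rates and fitted variances of rounds $l\le m$ are therefore positive and finite. So $g(\cdot,x)$ is continuous at $\bar s_l$, and by (A2), $h(\cdot,x)$ is constant near $\bar s_l$ for almost every $x$. The summands of \eqref{eq:d} and \eqref{eq:q} thus satisfy the hypotheses of Lemma~\ref{lem:lln}.

The summand of \eqref{eq:s} also satisfies them, at $\bar\theta$ and any constants $\bar v,\bar t$. Indeed, given $z$, almost surely $U\ne\bar v^y$ and $\Pi$ has no jump at $\bar t^y\Lambda(\bar\theta,z)$. A dominating function is $\Pi(B)|\phi(z)|$ for a large constant $B$, and its mean is $B\,\E|\phi|<\infty$. We now apply the lemma to the three rows in turn.

\emph{Row \eqref{eq:d}.} Since $\theta\to\bar\theta$, we get $d_m\to\bar d_m$, and so $r\to\bar r$.

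\emph{Row \eqref{eq:s}.} Whenever $(v,t)\to(\bar v,\bar t)$, we get
\begin{equation}\label{eq:lim}
s_m\to\E\bigl[\bar v^y\bar t^y\Lambda(\bar\theta,z)\phi(z)\bigr].
\end{equation}
This limit is $\bar s_m$ if $\bar v^\pm\bar t^\pm=\bar r^\pm$. Online, that is immediate, because $v=1$ and $t=r$.

In batch mode $v=1$, except that in RUSBoost1 the threshold $v^-$ is an empirical quantile of uniform marks and tends to $\bar\rho$. For each fixed rational $\tau>0$, the coordinate $I(y=c)$ of \eqref{eq:lim} shows that class $c$ has $N\tau\bar v^c\bar d^c+o(N)$ draws by time $\tau$. These counts are monotone in $\tau$. Bracketing by rational times therefore shows that the stopping times converge to the solutions of
\[
\begin{array}{ll}
\text{AdaC2, CSB2:}&\bar t^\pm(\bar d^++\bar d^-)=1,\\[2pt]
\text{RUSBoost1:}&\bar t^\pm(\bar d^++\bar\rho\,\bar d^-)=(C+1)\bar p^+,\\[2pt]
\text{RUSBoost2:}&\bar t^+\bar d^+=\bar p^+,\quad\bar t^-\bar d^-=C\bar p^+,\\[2pt]
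\text{RUSBoost3:}&\bar t^+(\bar d^++\bar d^-)=1,\quad\bar t^-=\bar t^+/C.
\end{array}
\]
Since $\bar d^++\bar d^-=1$, Table~\ref{tab:rates} gives $\bar v^\pm\bar t^\pm=\bar r^\pm$ in each case. Hence $s_m\to\bar s_m$ in both modes.

\emph{Row \eqref{eq:q}.} Since $(\theta,s_m)\to(\bar\theta,\bar s_m)$, we get $q_m\to\bar q_m$. This closes the induction.

By continuity $\alpha_m\to\bar\alpha_m$. For almost every $x$, eventually $h(s_m,x)=h(\bar s_m,x)$ for all $m$, and so $F(x)\to\bar F(x)$. All these limits are nonrandom. Convergence in probability therefore holds however the runs are coupled, in particular when they use independent random numbers.
\end{proof}

\section{Discussion of the Results}

Nothing in this section is needed for the proofs.

\subsection{Scope}

The construction reproduces the law of the entire online trajectory, so online boosting converges almost surely. AdaC2 with unit costs is AdaBoost, which recovers Oza's theorem in the same setting. Training by reweighting is covered by using $r^y\lambda$ in place of \eqref{eq:k}. Linear and quadratic discriminant analysis are covered by adding cross-products to $\phi$, provided the class covariances are nonsingular. Stationary ergodic streams are covered by using the ergodic theorem in place of the strong law.

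The condition $0<\bar\epsilon_m<1$ is automatic unless $y$ is a function of $x$. If all features are modeled as Gaussian and $x$ has a density, the ties form the zero set of a polynomial of degree at most two. They then have probability zero unless the two fitted classes have identical priors, means and variances.

\subsection{Why the Conventions Are Needed}

In the following examples the two modes use the same data and independent random numbers.

\emph{Bootstrap sizes.} It is not enough to assume \eqref{eq:hyp} at the exact batch sizes. Let $CN^+=N^-$, and consider the proportional learner that predicts $+1$ exactly when its training set is balanced. Every batch learner predicts $+1$. Two independent Poisson totals with diverging means coincide with vanishing probability, so the online vote tends to $-1$. The tolerance in \eqref{eq:hyp} expresses the stability that \cite[Sec.~6.1]{wp} asks of base learners.

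\emph{Order of the stream.} Growth of $N^\pm$ alone does not suffice for boosting. Take a constant feature, and let $N/3$ positive examples precede $2N/3$ negative ones. Run AdaC2 with $M=1$ and $C_P=3C_N$. With probability tending to one, both final learners predict $-1$. The batch learner errs on the positive examples, so its vote tends to $\log\frac23$. Up to $o(N)$ examples, the online learner errs on the first $N/3$ negative ones, so its vote tends to $\log4$. The outputs are opposite.

\emph{Ties in a base learner.} Give $(x,y)=(0,-1)$ probability $\frac23$, and give $(1,+1)$ and $(1,-1)$ probability $\frac16$ each. Take $M=1$ and run CSB2, RUSBoost3 with $C=1$, or AdaC2 with $C_P<3C_N$. The learner is eventually correct at $x=0$, which makes its vote positive. So $H(1)$ is the sign of $\sum_nk_ny_nI(x_n=1)$. Given the data, this sum has mean $\sum_ny_nI(x_n=1)$ and variance asymptotic to $N/3$ in both modes. The common mean itself has variance $N/3$. By the central limit theorem, the two sums are asymptotically jointly normal with correlation $\frac12$. The outputs differ with limiting probability $\frac1\pi\arccos\frac12=\frac13$.

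\emph{Perfect base learners.} Suppose the features are categorical, and (A2) first fails in a round that has no ties but has $\bar\epsilon_m\in\{0,1\}$. The proof still gives $s_m\to\bar s_m$, so the batch learner eventually equals the population learner on the finite support. Its error is then exactly $0$ or $1$, and the batch vote is undefined.

\emph{Ties in the final vote.} Where $\bar F(x)=0$, the models and scores converge but the labels need not agree. Take a constant feature and fair labels, and run RUSBoost3 with $C=M=2$. Both base learners eventually predict $+1$. Put $W_n=y_1+\dots+y_n$. The second batch vote is then zero, while the second-round online weights satisfy
\[
y_n\lambda_n=y_n-W_n/n+O(W_n^2/n^2+1/n).
\]
Up to $o_{\PP}(\sqrt N)$, the quantity $NF/2$ is thus $W_N$ in batch mode and $2W_N-\sum_{n\le N}W_n/n$ online. Divided by $\sqrt N$, these weighted sums of independent signs tend to a normal pair with variances $1$ and $2$ and covariance $1$. Their signs differ with limiting probability $\frac14$.

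\section{Conclusions}

With resampling expressed through Poisson processes, an online boosting algorithm and its batch counterpart evaluate the same averages at different parameter sequences. Each average depends only on earlier ones, so one law of large numbers and an induction carry both modes to the population run. For bagging, it suffices to condition on the class totals and count wrong votes. Together these arguments prove the three convergence theorems of Wang and Pineau.

\end{document}
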